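\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\ntr}{\underline{\mathrm{tr}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ord}{\mathcal O}

\title{Subblocks of structured random matrices:\\ A first-step approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the variational principle of Bernard and Hruza for the spectrum of subblocks of large structured random matrices. As in their work, the principle is an identity of formal series in $1/z$. We start from their axioms, read uniformly in the indices and for any number of disjoint loops. Either the original or the revised form of the fourth axiom may be assumed. The recursion defining classical cumulants, applied to the first step of a loop, leads directly to the extremization conditions. The argument needs no formula for the moments, no non-crossing partitions or trees, and no free probability. Two standard examples illustrate the statement.
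\end{abstract}

\tableofcontents

\section{Introduction and general statements}\label{sec:intro}

Many large random matrices, from band matrices to the correlation matrices of noisy quantum chains, are structured: the statistics of an entry depend on its position. The spectrum of a subblock then depends on where the subblock sits. Motivated by entanglement in the quantum symmetric simple exclusion process \cite{BHent}, Bernard and Hruza \cite{BH} singled out a class of such ensembles by four axioms, and showed that in this class the spectra of subblocks are governed by a variational principle. They revised the fourth axiom in \cite{BHadd}. The framework is reviewed in \cite{BB}.

Three proofs of the principle are given in \cite{BH}, and they follow the same plan. They start from a formula, imported from \cite[Sec.~II.B]{HB}, which writes each limiting moment as a sum over non-crossing partitions and their Kreweras complements. All the asymptotic analysis lies in that formula. The sum is then turned into a fixed point equation, by a bijection with planar trees, by Kreweras duality, or by the operator-valued $R$-transform. Lastly, this equation is matched with the extremization problem.

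The purpose of this paper is to obtain the fixed point equation straight from the axioms, so that there is no moment formula to prove and nothing to resum. We use one identity, the recursive definition of classical cumulants, and one inequality, the subadditivity of the rank of a graph. Together they give a first-step formula for a single loop (Proposition~\ref{prop:step}). The sum of this formula over all loops is the fixed point equation. The only outside results we invoke are the existence of Euler circuits, Fubini's theorem and dominated convergence.

The ingredients have antecedents. Krajewski, Tanasa and Vu \cite{KTV} scale cumulants by the number of vertices minus the number of components of their graph, and use the subadditivity of this number. They work in the semicircular regime, where long cycles are negligible. Decomposing along the block of the first element is how Speicher obtains the functional equation of free cumulants \cite{Sp}, \cite[Lecture~10]{NS}. Cumulant expansions are a standard route to self-consistent equations \cite{KKP,EKS}. Iterating Proposition~\ref{prop:step} would produce the cactus graphs known for invariant ensembles from the theory of traffics \cite{Ma,CDM,GJKP}. The device of leaving one index unsummed is taken from \cite{BH}. Our contribution is to make the first-block decomposition at finite $N$, on classical cumulants, and to observe that the rank alone controls all the errors.

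In the rest of this section we state the axioms, two propositions and the theorem. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:appl} treats two examples.

Throughout, $C_n$ is the classical joint cumulant of $n$ variables and $\ntr=\tr/N$. A vector $(f_i)_{i\le N}$ is identified with the step function $x\mapsto f_{\lceil Nx\rceil}$ on $(0,1]$, and likewise for several indices, so that $N^{-1}\sum_i f_i=\int f$. Constants in $\Ord(\cdot)$ may depend on the number of matrix entries involved, but not on their indices.

\subsection{Axioms and loop expectation values}

A \emph{graph} $\Gamma$ is a finite family of oriented edges $e=(i,j)$, with $i,j\in\{1,\dots,N\}$. We allow $i=j$, and repeated edges count as different members of the family. We write $M_\Gamma=\prod_{e\in\Gamma}M_e$, with $M_\emptyset=1$, and $C[\Gamma]$ for the joint cumulant of the entries $(M_e)_{e\in\Gamma}$. Graphs are \emph{disjoint} if they have no common vertex.

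A \emph{loop} based at $i_1$ is a closed walk $i_1\to i_2\to\cdots\to i_n\to i_1$, also regarded as the graph of its $n$ steps. It is \emph{simple} if $i_1,\dots,i_n$ are distinct. We also admit the \emph{trivial} loop at $i$, which has one vertex and no step.

\paragraph{The axioms of Bernard and Hruza.}
For each $N$, let $M$ be a random hermitian $N\times N$ matrix whose entries have moments of all orders. We assume the following as $N\to\infty$.
\begin{enumerate}
\item[(i)] The law of $M$ is invariant under $M_{ij}\mapsto e^{-\mathrm{i}\theta_i}M_{ij}e^{\mathrm{i}\theta_j}$, for all real $\theta_1,\dots,\theta_N$.
\item[(ii)] $C_n[M_{i_1i_2},M_{i_2i_3},\dots,M_{i_ni_1}]=\Ord(N^{1-n})$, whether or not indices coincide.
\item[(iii)] The step functions
\[
g_n^N(x_1,\dots,x_n):=N^{n-1}C_n[M_{i_1i_2},\dots,M_{i_ni_1}],\qquad i_s=\lceil Nx_s\rceil,
\]
converge almost everywhere. Their limits $g_n$ are the \emph{local free cumulants}.
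\item[(iv)] If $\Gamma$ is a union of $q\ge2$ pairwise disjoint non-trivial loops $w_1,\dots,w_q$, then
\[
\E[M_\Gamma]=\E[M_{w_1}]\cdots\E[M_{w_q}]\,\big(1+\Ord(N^{-1})\big).
\]
\end{enumerate}
In place of (iv) one may assume its revised form from \cite{BHadd}:
\begin{enumerate}
\item[(iv$'$)] For such a graph $\Gamma$, with $n$ edges in total, $C[\Gamma]=\Ord(N^{2-q-n})$.
\end{enumerate}

Let us compare this list with the wording of \cite{BH}. There, the bound (ii) at coinciding indices is part of the third axiom, and we have moved it as in \cite{BHadd}. The continuity of $g_n$ required in these papers will not be needed. Uniformity in the indices is left implicit in them, but it cannot simply be dropped: for $M=\mathrm{diag}(N,0,\dots,0)$ all $g_n$ vanish, while $\ntr M=1$. Finally, \cite{BH} words axiom (iv) for disconnected graphs in general and displays it for two loops. Since it is used there to evaluate the expectation of an arbitrary graph, we read it for every $q$. We make no claim under the case $q=2$ alone.

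The order of magnitude of a graph is set by its \emph{rank},
\[
r(\Gamma):=\#\{\text{vertices}\}-\#\{\text{connected components}\},
\]
where orientations are ignored. Adding isolated vertices does not change the rank. We put
\[
m(\Gamma):=N^{r(\Gamma)}\,\E[M_\Gamma],\qquad c(\Gamma):=N^{r(\Gamma)}\,C[\Gamma].
\]

\begin{proposition}\label{prop:scaling}
Assume (i)--(iii), and (iv) or (iv\/$'$). For every non-empty graph $\Gamma$:
\begin{enumerate}
\item[(a)] $c(\Gamma)=\Ord(1)$ if $\Gamma$ is a simple loop, and $c(\Gamma)=\Ord(N^{-1})$ otherwise;
\item[(b)] $m(\Gamma)=m(H)\,m(K)+\Ord(N^{-1})$ if $\Gamma$ is the union of disjoint graphs $H$ and $K$;
\item[(c)] $m(\Gamma)=\Ord(1)$.
\end{enumerate}
\end{proposition}

A \emph{splitting} of a non-trivial loop $w$ is a way of writing it as a concatenation
\[
w=e_1\,w_1\,e_2\,w_2\cdots e_k\,w_k,\qquad k\ge1,
\]
where each $e_s$ is a single step and $w_s$ is a loop, possibly trivial, based at the endpoint of $e_s$. The steps $e_1\cdots e_k$ then form a loop too. No condition is put on how these loops intersect.

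\begin{proposition}[First-step formula]\label{prop:step}
Under the same assumptions, every non-trivial loop $w$ with $v$ distinct vertices satisfies
\begin{equation}\label{eq:step}
\E[M_w]=\sum_{w=e_1w_1\cdots e_kw_k}C_k[M_{e_1},\dots,M_{e_k}]\;\E[M_{w_1}]\cdots\E[M_{w_k}]+\Ord(N^{-v}),
\end{equation}
where the sum runs over all splittings of $w$.
\end{proposition}

Only splittings with pairwise disjoint $w_s$ can exceed the error term. For example, the loop $1\to2\to3\to2\to1\to1$ has a single such splitting, and
\[
\E[M_{12}M_{23}M_{32}M_{21}M_{11}]=C_2[M_{12},M_{21}]\;\E[M_{23}M_{32}]\;\E[M_{11}]+\Ord(N^{-3}).
\]
We keep the other splittings in \eqref{eq:step} because they make the sum over $w$ factorize exactly.

\subsection{Spectrum of subblocks}

Let $h^N=\mathrm{diag}(h^N_1,\dots,h^N_N)$ be deterministic. We assume that the step functions $h^N$ are uniformly bounded and converge almost everywhere to a function $h$. This holds for $h_i^N=h(i/N)$ with $h$ Riemann integrable. Subblocks correspond to indicator functions of finite unions of intervals. With $M_h=(h^N)^{1/2}M(h^N)^{1/2}$, the object of interest is the formal series
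\begin{equation}\label{eq:F}
F[h](z):=\lim_{N\to\infty}\E\,\ntr\log(z-M_h)
=\log z-\sum_{n\ge1}\frac{z^{-n}}{n}\lim_{N\to\infty}\E\,\ntr M_h^n .
\end{equation}
The ensemble enters through
\begin{align*}
F_0[p]&:=\sum_{k\ge1}\frac1k\int g_k(x_1,\dots,x_k)\,p(x_1)\cdots p(x_k)\,dx_1\cdots dx_k,\\
R_0[p](x)&:=\sum_{k\ge1}\int g_k(x,x_2,\dots,x_k)\,p(x_2)\cdots p(x_k)\,dx_2\cdots dx_k .
\end{align*}
Cumulants are symmetric, so $g_k$ is cyclically invariant and $R_0[p](x)=\delta F_0[p]/\delta p(x)$.

Below, $a$ and $b$ range over formal power series in $1/z$ with coefficients in $L^\infty[0,1]$, and $a$ has no constant term. Each power of $1/z$ in $F_0[a]$ or $R_0[a]$ thus involves only finitely many terms.

\begin{theorem}[{Bernard and Hruza \cite[Theorem~1]{BH}}]\label{thm:main}
Assume (i)--(iii), and (iv) or (iv\/$'$), and let $h^N$ be as above. Then the limits in \eqref{eq:F} exist and, as formal series in $1/z$,
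\begin{equation}\label{eq:action}
F[h](z)=\underset{a,b}{\mathrm{extremum}}\left[\int_0^1\big[\log(z-h(x)b(x))+a(x)b(x)\big]dx-F_0[a]\right].
\end{equation}
More precisely, the extremization conditions
\begin{equation}\label{eq:ab}
a=\frac{h}{z-hb},\qquad b=R_0[a]
\end{equation}
have exactly one solution, and $F[h](z)$ is the value of the bracket at this solution. The resolvent is $\partial_zF[h](z)=\int_0^1(z-h(x)b(x))^{-1}dx$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

For any edge $e$ of a graph $\Gamma$, cumulants satisfy the recursion
\[
\E[M_\Gamma]=\sum_{B:\ e\in B\subseteq\Gamma}C[B]\;\E[M_{\Gamma\setminus B}].
\]
This is the Leibniz rule applied to $\partial_{t_e}Z=(\partial_{t_e}\log Z)\,Z$, where $Z$ is the formal series $\E\exp\sum_{f\in\Gamma}t_fM_f$. After scaling, it reads
\begin{equation}\label{eq:rec}
m(\Gamma)=\sum_{B:\ e\in B\subseteq\Gamma}N^{-d_\Gamma(B)}\,c(B)\,m(\Gamma\setminus B),
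\qquad d_\Gamma(B):=r(B)+r(\Gamma\setminus B)-r(\Gamma).
\end{equation}
The integer $d_\Gamma(B)$ is non-negative. Indeed, $r(\Gamma)$ is the dimension of the span of the vectors $\varepsilon_i-\varepsilon_j$, $(i,j)\in\Gamma$, where $(\varepsilon_i)$ is the standard basis of $\mathbb R^N$.

\subsection{Scaling of graphs}

We prove Proposition~\ref{prop:scaling} by induction on the number $n$ of edges. Claim (c) follows from (a), \eqref{eq:rec} and the induction hypothesis, so only (a) and (b) need attention. Note that (b) is trivial when $H$ or $K$ is empty.

Suppose some vertex has unequal numbers of incoming and outgoing edges. Rotating its phase in (i) shows that $m$ and $c$ vanish on $\Gamma$, and on whichever of $H,K$ contains this vertex. This gives (a) and (b). In all other cases, each component of $\Gamma$ is a loop by Euler's theorem, and the number $v$ of vertices is at most $n$.

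If $\Gamma$ is a single loop, (ii) gives $c(\Gamma)=\Ord(N^{v-n})$. This is (a), since $v=n$ only for a simple loop.

Otherwise, let $\Gamma=H\cup K$ with $H,K$ disjoint and non-empty, and apply \eqref{eq:rec} with $e\in H$. The term $B=\Gamma$ is $c(\Gamma)$. Any other $B$ that meets $K$ is disconnected, so it contributes $\Ord(N^{-1})$ by induction. For $B\subseteq H$ we have $d_\Gamma(B)=d_H(B)$ and, by induction, $m(\Gamma\setminus B)=m(H\setminus B)\,m(K)+\Ord(N^{-1})$. Summing these last terms with \eqref{eq:rec} for $H$, we get
\[
m(\Gamma)-m(H)\,m(K)=c(\Gamma)+\Ord(N^{-1}).
\]
Under (iv) the left side is $\Ord(N^{-1})$, because $m(H)$ and $m(K)$ are bounded. Under (iv$'$) the right side is, because $c(\Gamma)=\Ord(N^{v-q}N^{2-q-n})=\Ord(N^{-2})$. In either case both sides are $\Ord(N^{-1})$, which proves (a) and (b). \qed

\subsection{The first step of a loop}

We now prove Proposition~\ref{prop:step}. Apply \eqref{eq:rec} to $w$, with $e$ its first step. By Proposition~\ref{prop:scaling}, the term of $B$ is $\Ord(N^{-1})$ unless $B$ is a simple loop and $d_w(B)=0$. We have $r(w)=v-1$, and a simple loop with $k$ edges has rank $k-1$. So the terms to keep are those in which, for some $k$,
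\begin{equation}\label{eq:lead}
\text{$B\ni e$ is a simple loop with $k$ edges, and $w\setminus B$ has $k$ components.}
\end{equation}
Here $w\setminus B$ retains all $v$ vertices of $w$.

These $B$ are exactly the sets $\{e_1,\dots,e_k\}$ given by splittings with pairwise disjoint $w_1,\dots,w_k$. Indeed, such a splitting satisfies \eqref{eq:lead}, the components being the $w_s$, and it is determined by its set $\{e_1,\dots,e_k\}$. Conversely, assume \eqref{eq:lead}. Since $w$ is connected, each of the $k$ components of $w\setminus B$ contains one of the $k$ vertices of $B$, and hence exactly one. Cut $w$ at the steps belonging to $B$, to get $w=e_1w_1\cdots e_kw_k$. Each piece $w_s$ stays in one component of $w\setminus B$, and it begins and ends on $B$. It is therefore closed. The $w_s$ start at the $k$ different vertices of $B$, so they are disjoint.

For these terms, Proposition~\ref{prop:scaling} gives $m(w\setminus B)=m(w_1)\cdots m(w_k)+\Ord(N^{-1})$. Dividing \eqref{eq:rec} by $N^{v-1}$, we obtain \eqref{eq:step} with the sum restricted to disjoint $w_s$.

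In any other splitting, the vertex sets of the $w_s$ cover that of $w$ and overlap, so their sizes satisfy $v_1+\dots+v_k\ge v+1$. By (ii) and Proposition~\ref{prop:scaling}(c), the corresponding term in \eqref{eq:step} is
\[
\Ord\big(N^{1-k}\,N^{1-v_1}\cdots N^{1-v_k}\big)=\Ord\big(N^{1-v_1-\dots-v_k}\big)=\Ord(N^{-v}).
\]
The restriction can thus be removed. \qed

\subsection{Spectrum of subblocks}

It remains to prove Theorem~\ref{thm:main}.

\paragraph{The fixed point equation.}
Define
\[
u^N(i):=\sum_{n\ge0}z^{-n-1}u^N_n(i),\qquad u^N_n(i):=\E\big[((Mh^N)^n)_{ii}\big],
\]
so that $\E\,\ntr M_h^n=\int u_n^N$. Then $zu^N(i)$ is the sum of $\E[M_w]$ over all loops $w$ based at $i$, with a weight $h^N_j/z$ for each step that ends at $j$.

The trivial loop contributes $1$. For the others we insert \eqref{eq:step}. There are $\Ord(N^{v-1})$ loops of a given length based at $i$ with $v$ vertices, so the errors add up to $\Ord(N^{-1})$ at each order in $1/z$. To sum over $w$ and its splittings is to sum freely over the loop $e_1\cdots e_k$ and over the loops $w_s$ attached to it. If $e_s$ ends at $j$, its weight and the sum over $w_s$ together give $h_j^Nu^N(j)$. Hence, with $j_1=i$,
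\[
zu^N(i)=1+\sum_{k\ge1}\ \sum_{j_2,\dots,j_k}C_k[M_{j_1j_2},\dots,M_{j_kj_1}]\prod_{s=1}^kh^N_{j_s}u^N(j_s)+\Ord(N^{-1}).
\]
In terms of step functions, this says that $u^N_0=1$ and, for $n\ge1$,
\begin{equation}\label{eq:coeff}
u^N_n(x_1)=\sum_{k=1}^n\ \sum_{n_1+\dots+n_k=n-k}\int g_k^N(x_1,\dots,x_k)\prod_{s=1}^k(h^Nu^N_{n_s})(x_s)\,dx_2\cdots dx_k+\Ord(N^{-1}).
\end{equation}
Only indices $n_s<n$ occur on the right. By induction on $n$, using (ii), (iii), Fubini's theorem and dominated convergence, $u_n^N$ is bounded uniformly in $N$ and converges almost everywhere to some $u_n$. So the limits in \eqref{eq:F} exist and equal $\int u_n$. The series $u=\sum_{n\ge0}z^{-n-1}u_n$ satisfies $\partial_zF[h]=\int u$ and
\begin{equation}\label{eq:dyson}
zu=1+hu\,R_0[hu].
\end{equation}
It is the only series of this form solving \eqref{eq:dyson}, since the equation gives each coefficient in terms of the earlier ones.

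\paragraph{The variational principle.}
Let $S$ be the bracket in \eqref{eq:action}. Its first variation, with $z$ varying too, is
\begin{equation}\label{eq:var}
\delta S=\int_0^1\Big[\Big(a-\frac{h}{z-hb}\Big)\delta b+\big(b-R_0[a]\big)\delta a+\frac{\delta z}{z-hb}\Big]dx ,
\end{equation}
so the extremization conditions are \eqref{eq:ab}. Put $a=hu$ and $b=R_0[hu]$. Then \eqref{eq:dyson} says that $u=1/(z-hb)$, and \eqref{eq:ab} holds. Conversely, for any solution of \eqref{eq:ab}, the series $1/(z-hb)$ solves \eqref{eq:dyson} and so equals $u$. The solution is therefore unique.

Along this solution, \eqref{eq:var} gives $dS/dz=\int u=\partial_zF[h]$. Both $S-\log z$ and $F[h]-\log z$ are series in $1/z$ without constant term. Hence $S=F[h]$. \qed

\section{Applications}\label{sec:appl}

The two results below are well known. We include them only to illustrate the statement, and both are understood as identities of formal series.

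\subsection{Gaussian matrices with a variance profile}

Let $M$ be centred and Gaussian, with $\E[M_{ij}M_{kl}]=N^{-1}\delta_{il}\delta_{jk}\,\sigma(i/N,j/N)$, where $\sigma\ge0$ is symmetric and Riemann integrable. Band profiles with a sharp edge are allowed. The only non-zero cumulants are the $C_2[M_{ij},M_{ji}]$. So (i)--(iii) and (iv$'$) hold, with $g_2=\sigma$ and all other $g_n$ zero. For $h=1$, equation \eqref{eq:dyson} becomes
\[
\frac1{u(x)}=z-\int_0^1\sigma(x,y)\,u(y)\,dy,
\]
the usual equation for Gaussian band matrices, see \cite{Sh}. A constant $\sigma>0$ gives the semicircle law.

\subsection{Unstructured matrices}

Suppose that the axioms hold with constant $g_n=\kappa_n$, and put $R(t)=\sum_{n\ge1}\kappa_nt^{n-1}$. Let $h$ be the indicator function of an interval $I$ of length $\ell>0$. Then $b=R(\int_Iu)$ does not depend on $x$. So $u$ is constant on $I$, where it equals the normalized resolvent $G_I$ of the subblock, and
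\[
z=\frac1{G_I}+R(\ell\,G_I).
\]
The subblock thus has limiting free cumulants $\ell^{\,n-1}\kappa_n$. This is the rule of free compression \cite[Lecture~14]{NS}, recovered in the same way in \cite{BH}.

\end{document}
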